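\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{Rule}{Rule}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lb}{\underline{\beta}}
\newcommand{\ub}{\bar{\beta}}

\begin{document}
\title{Convergence and divergence of the iterates of the subgradient method with dynamic stepsize and feasible inexact projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best objective value found by the subgradient method with the dynamic (path-based target level) stepsize is known to tend to the optimum. We ask whether the iterates converge. They always do if the constraint is active or the minima are sharp. At an interior minimizer with growth of order $q$, and with randomly drawn relaxation parameters, the critical exponent for almost sure convergence is $q=3/2$. It becomes $1+p/2$ under an upper growth bound of order $p\le 2$. For $f(x)=\|x\|^2$ the iterates almost surely fail to converge, from every nonzero starting point. Feasible inexact projections can destroy a convergence that holds with exact ones, and we find the exact summability condition on the forcing parameters that prevents this. A safeguard in the stepsize restores convergence for every solvable convex problem.
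\end{abstract}

\section{Introduction}
Polyak's stepsize \cite{Polyak} for the subgradient method requires the optimal value. When this value is unknown, a classical remedy is to aim at a target level below the best value found so far, and to halve the margin whenever the iterates travel a distance $R$ without sufficient descent. This \emph{dynamic stepsize} is due to Br\"annlund \cite{Brannlund}. Goffin and Kiwiel \cite{GK} proved that the best value tends to the optimum for every convex objective. Incremental and scaled versions are studied in \cite{NB,BBR}, and other level controls in \cite{KLL,LBCG}.

Aguiar, Ferreira and Prudente \cite{AFP} replaced the projection in the subgradient method by a feasible inexact projection with relative error. For exogenous stepsizes and for Polyak's stepsize they proved that the iterates converge to a solution, when one exists \cite[Theorems 7 and 10]{AFP}. For the dynamic stepsize, convergence of the iterates appears only as a hypothesis of their complexity bound \cite[Theorem 13]{AFP}. Our purpose is to find out \emph{when this hypothesis holds, and whether inexact projections affect the answer}. We obtain the following results.
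\begin{enumerate}
\item The iterates converge, for all admissible parameters and inexact projections, if the constraint is active or if the minima are weakly sharp and the subgradients exact. With a safeguard in the stepsize they converge for every solvable problem (Theorem~\ref{th:sure}).
\item Let the minimizer $x_*$ be interior, and let $f(x)-f^*$ lie locally between multiples of $\|x-x_*\|^q$ and $\|x-x_*\|^p$. If $q<1+p/2$, the iterates converge for almost every sequence of relaxation parameters, provided that the projections are exact or have summable forcing parameters (Theorem~\ref{th:as}). The value $p=1$ is always available, so growth of order $q<3/2$ suffices.
\item The exponent $1+p/2$ cannot be increased, and the summability cannot be weakened (Theorem~\ref{th:div}). In particular, for $f=\|\cdot\|^2$ the iterates almost surely return infinitely often to a distance of order $R$ from the solution. For $f=\|\cdot\|^q$ with $1<q<2$, they converge with exact projections but can diverge with inexact ones, however small the constant forcing parameter is.
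\end{enumerate}
We also give examples with constant relaxation. In one of them the divergence occurs from every nonzero starting point, and in the other even the record points diverge.

The closest negative results that we know concern a \emph{fixed} level below the optimal value. The subgradient projector of $x^2+1$ does not converge \cite{BWWX}, and Orabona and D'Orazio \cite{OD} show that such a level can make minimizers unstable and produce cycles. These results do not settle our question, because the dynamic level tends to the optimal value and the oscillations may shrink with it. The deciding event is a landing so near the minimizer that the next step is long. The path bound $R$ limits the number of opportunities for such a landing, and we count them with the conditional Borel--Cantelli lemma. As far as we know, neither the thresholds nor the divergence have been observed before. The safeguard is a familiar device, namely a lower bound on the norm in the denominator \cite{AIS,Bertsekas}; our contribution there is the convergence of the iterates.

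Section~\ref{sec:not} collects definitions and two known results, and Section~\ref{sec:meth} states the method. Section~\ref{sec:an} contains the convergence and divergence theorems. The examples with constant relaxation are in Section~\ref{sec:ex}, and Section~\ref{sec:con} lists the cases left open.

\section{Notation and definitions}\label{sec:not}
Let $f:\R^n\to\R$ be convex and let $C\subset\R^n$ be closed and convex. We consider the problem
$$\min\{f(x):~x\in C\},$$
with optimal value $f^*$ and solution set $\Omega^*$, and \emph{we always assume $\Omega^*\ne\varnothing$}. We write $s\in\partial_\epsilon f(x)$ if $f(y)\ge f(x)+\langle s,y-x\rangle-\epsilon$ for all $y\in\R^n$. Such vectors $s$ remain bounded when $x$ and $\epsilon$ do. The exact projection onto $C$ is denoted by $P_C$.

Fix $\bar\gamma\ge0$ and $\bar\theta,\bar\lambda\in[0,1/2)$, and put $\nu:=(1+2\bar\gamma)/(1-2\bar\lambda)\ge1$.
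\begin{definition}[\cite{AFP}]
A \emph{tolerance} is a function $\varphi$ satisfying
$0\le\varphi(u,v,w)\le\bar\gamma\|v-u\|^2+\bar\theta\|w-v\|^2+\bar\lambda\|w-u\|^2$.
The set of \emph{feasible inexact projections} of $v\in\R^n$ relative to $u\in C$ is
\begin{equation}\label{eq:proj}
\mathcal P_C(\varphi,u,v):=\{w\in C:~\langle v-w,z-w\rangle\le\varphi(u,v,w)\ \text{ for all } z\in C\}.
\end{equation}
\end{definition}
This set always contains $P_C(v)$.
\begin{lemma}[{\cite[Lemma 3]{AFP}}]\label{le:afp}
If $w\in\mathcal P_C(\varphi,u,v)$, then $\|w-x\|^2\le\|v-x\|^2+(\nu-1)\|v-u\|^2$ for all $x\in C$.
\end{lemma}

\begin{definition}
Let $1\le p\le q$. The function $f$ has \emph{growth $(p,q)$} at $x_*$ if there are $\underline\kappa,\bar\kappa>0$ such that, for all $x$ near $x_*$,
\begin{equation}\label{eq:growth}
\underline\kappa\|x-x_*\|^q\le f(x)-f(x_*)\le\bar\kappa\|x-x_*\|^p.
\end{equation}
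\end{definition}
In that case $x_*$ is the only minimizer of $f$ on $\R^n$ and the sublevel sets of $f$ are compact. Moreover, \eqref{eq:growth} holds on any bounded set after a change of constants. For $p=1$ the upper bound is automatic.

We use the following form of L\'evy's conditional Borel--Cantelli lemma; see \cite{Freedman}.
\begin{theorem}\label{th:levy}
Let $\{\F_k\}$ be a filtration and let $X_k$ be nonnegative, uniformly bounded and $\F_{k+1}$-measurable. Then, almost surely, $\sum_kX_k=\infty$ if and only if $\sum_k\E[X_k\mid\F_k]=\infty$.
\end{theorem}
The notation $A\lesssim B$ means $A\le cB$ for a deterministic constant $c$ that does not depend on the running indices. We write $A\asymp B$ if $A\lesssim B\lesssim A$.

\section{The method with dynamic stepsize}\label{sec:meth}
Algorithm~\ref{alg} is the SInexPD method of \cite{AFP}. Since Step~4 may overwrite the current point, we distinguish the \emph{trial point} $y_k$ from the \emph{iterate} $x_k$ at which the subgradient is taken. Our convergence theorems cover both sequences. Our divergence theorems concern $\{x_k\}$, so they do not rely on points that the method discards.

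\bigskip
\begin{algorithm}[H]
\begin{description}
\item[Step 0.] Take $y_0\in C$, $\delta_0>0$ and $R>0$. Put $k=\ell=0$, $k(0)=0$ and $\sigma_0=0$.
\item[Step 1.] Put $f_k^{rec}:=\min_{i\le k}f(y_i)$, and let $x_k^{rec}$ be the first trial point with this value. Put $x_k:=y_k$.
\item[Step 2.] If $0\in\partial f(y_k)$, {\bf stop}.
\item[Step 3.] If $f(y_k)\le f^{rec}_{k(\ell)}-\delta_\ell/2$, put $k(\ell+1)=k$, $\sigma_k=0$, $\delta_{\ell+1}=\delta_\ell$, $\ell\gets\ell+1$, and go to Step~5.
\item[Step 4.] If $\sigma_k>R$, put $k(\ell+1)=k$, $\sigma_k=0$, $\delta_{\ell+1}=\delta_\ell/2$, $x_k:=x_k^{rec}$ and $\ell\gets\ell+1$.
\item[Step 5.] Put $f_k^{lev}:=f^{rec}_{k(\ell)}-\delta_\ell$. With $s_k,t_k,\tilde t_k$ given by Rule~\ref{rule} and a tolerance $\varphi_k$, put $v_k:=x_k-t_ks_k$ and take $y_{k+1}\in\mathcal P_C(\varphi_k,x_k,v_k)$.
\item[Step 6.] Put $\sigma_{k+1}:=\sigma_k+\tilde t_k$, $k\gets k+1$, and return to Step~1.
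\end{description}
\caption{Dynamic stepsize with feasible inexact projections}\label{alg}
\end{algorithm}
\bigskip

The set $K_\ell:=\{k(\ell),\dots,k(\ell+1)-1\}$ is called a \emph{group}. Put $\Delta_j:=2^{-j}\delta_0$. The groups with $\delta_\ell=\Delta_j$ form \emph{stage} $j$, and $y_{k+1}$ is said to be \emph{produced} in the group and stage of $k$. When $k$, $\ell$ and $j$ occur in the same formula, $\ell$ and $j$ are the group and stage of $k$.

\begin{Rule}[Dynamic stepsize with optional safeguard]\label{rule}
Fix $\mu\ge0$, numbers $0<\lb\le\ub<2/(2\mu+\nu)$, and a bounded sequence of safeguards $m_j\ge0$. Put $a_k:=f(x_k)-f_k^{lev}$. Choose $\beta_k\in[\lb,\ub]$, $\epsilon_k\in[0,\mu\beta_ka_k]$ and $0\ne s_k\in\partial_{\epsilon_k}f(x_k)$, and put
$$\eta_k:=\max\{m_j,\|s_k\|\},\qquad L_k:=\frac{a_k}{\eta_k},\qquad\tilde t_k:=\beta_kL_k,\qquad t_k:=\frac{\tilde t_k}{\eta_k}.$$
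\end{Rule}
The rule of \cite{AFP} has $m_j\equiv0$. If also $\mu=0$ and the projections are exact, we recover the level method of \cite{Brannlund,GK}. Note that $\ub<2$.

\begin{remark}\label{rem}
Put $z_\ell:=x_{k(\ell)}$ and $F_\ell:=f(z_\ell)$. A trial point that passes the test of Step~3 is a new record, so $z_\ell=x^{rec}_{k(\ell)}$ for every $\ell$. Hence $z_{\ell+1}$ is either $z_\ell$ or a trial point produced in $K_\ell$. For $k\in K_\ell$ we have $a_k>\delta_\ell/2$, with $a_{k(\ell)}=\delta_\ell$. If $k$ is not the last index of its group, then $x_{k+1}=y_{k+1}$, and the sum of $\tilde t_k$ over these indices is at most $R$. In the last group of a stage, the sum over all indices exceeds $R$.
\end{remark}

\section{Analysis of the iterates}\label{sec:an}
If the algorithm stops, it has found a solution. \emph{Until the end of Section~\ref{sec:sure} we consider an infinite run.} Put $\alpha:=2-(2\mu+\nu)\ub>0$. The first lemma is \cite[Lemma 4]{AFP}, rewritten in terms of the level.

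\begin{lemma}\label{le:main}
For all $k$ we have $\|y_{k+1}-x_k\|\le\sqrt\nu\,\tilde t_k$ and $\|x_k-z_\ell\|\le\sqrt\nu R$. Moreover, for all $x\in C$,
\begin{equation}\label{eq:main}
\|y_{k+1}-x\|^2\le\|x_k-x\|^2-t_k\left[\alpha a_k+2\left(f_k^{lev}-f(x)\right)\right].
\end{equation}
\end{lemma}
\begin{proof}
Since $\|v_k-x_k\|\le\tilde t_k$, Lemma~\ref{le:afp} with $x=x_k$ gives the first bound. The second then follows from Remark~\ref{rem}. For general $x$, Lemma~\ref{le:afp} and the $\epsilon_k$-subgradient inequality give
$$\|y_{k+1}-x\|^2\le\|x_k-x\|^2+\nu\tilde t_k^{\,2}-2t_k\left[a_k+f_k^{lev}-f(x)-\epsilon_k\right].$$
Now use $\tilde t_k^{\,2}=\beta_kt_ka_k$ and $\epsilon_k\le\mu\beta_ka_k$.
\end{proof}

Without the safeguard, part (iii) of the next lemma is the convergence in value stated in \cite{GK} and \cite[Theorem 12]{AFP}. We give a proof that covers the safeguard and the return to the record point. Part (ii) uses a comparison point on a segment, as is usual for level methods; cf.\ \cite{KLL}.

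\begin{lemma}\label{le:val}
Let $x_*\in\Omega^*$.
\begin{enumerate}
\item[(i)] Every stage is finite, and at most two of its groups have a level below $f^*$.
\item[(ii)] Let $K_\ell$ be the last group of a stage. If $F_\ell-f^*\ge2\delta_\ell$ and $\eta_k\le G$ on $K_\ell$, then $R(F_\ell-f^*)^2\le2G\delta_\ell\|z_\ell-x_*\|^2$.
\item[(iii)] $F_\ell\to f^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) In an infinite group, $x_k$ would be bounded by Lemma~\ref{le:main}, and so would $a_k$, $\epsilon_k$ and $\eta_k$. Then $\tilde t_k\ge\lb\delta_\ell/(2\eta_k)$ contradicts $\sum\tilde t_k\le R$. Each group that ends at Step~3 lowers $F_\ell$ by at least $\delta_\ell/2$, and $F_\ell\ge f^*$. Thus a stage has finitely many groups, and once $F_\ell<f^*+\delta_\ell$, at most one more of its groups ends at Step~3.

(ii) The point $x:=z_\ell+2\delta_\ell(x_*-z_\ell)/(F_\ell-f^*)$ lies in $C$ and satisfies $f(x)\le F_\ell-2\delta_\ell=f_k^{lev}-\delta_\ell$. Summing \eqref{eq:main} over $K_\ell$ gives $2\delta_\ell R/G\le2\delta_\ell\sum t_k\le\|z_\ell-x\|^2$, which is the claim.

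(iii) By (i), $\delta_\ell\to0$. Suppose that the nonincreasing sequence $\{F_\ell\}$ has a limit above $f^*$. Then \eqref{eq:main} gives $\|y_{k+1}-x_*\|\le\|x_k-x_*\|$ for large $k$. Since $x_k\in\{y_0,\dots,y_k\}$, the sequences $\{x_k\}$ and $\{\eta_k\}$ are bounded. This contradicts (ii) in late stages.
\end{proof}

Call iteration $k$ \emph{critical} if $\alpha a_k<2(f^*-f_k^{lev})$. By \eqref{eq:main}, only a critical step can increase the distance to a solution. Define
$$M_\ell:=\max\{\delta_\ell/\eta_k:~k\in K_\ell\text{ critical}\},$$
with $M_\ell:=0$ if there is no such $k$. By Lemma~\ref{le:val}(i), $M_\ell\neq0$ for at most two groups of each stage. Since $f^*-f_k^{lev}\le\delta_\ell$, a critical iteration satisfies
\begin{equation}\label{eq:crit}
f(x_k)-f^*\le a_k\le2\delta_\ell/\alpha,\qquad\tilde t_k\le4M_\ell/\alpha.
\end{equation}

\subsection{Convergence for every choice of the parameters}\label{sec:sure}
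Condition (b) below is that of weak sharp minima \cite{BF}.
\begin{theorem}\label{th:sure}
The sequences $\{x_k\}$ and $\{y_k\}$ converge to the same point of $\Omega^*$ under any one of the following conditions:
\begin{enumerate}
\item[(a)] the constraint is active, that is, $\inf_{\R^n}f<f^*$;
\item[(b)] $\mu=0$, and $f(x)-f^*\ge\kappa\operatorname{dist}(x,\Omega^*)$ on $C$ for some $\kappa>0$;
\item[(c)] $m_j>0$ for all $j$, and $\sum_j\Delta_j/m_j<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:main}, a critical step increases the squared distance to any solution by at most $2t_k\delta_\ell\le2M_\ell\tilde t_k$. Put $E_\ell:=2M_\ell(R+4M_\ell/\alpha)$. Remark~\ref{rem} and \eqref{eq:crit} yield
\begin{equation}\label{eq:qf}
\|y-x\|^2\le\|z_\ell-x\|^2+E_\ell,\qquad x\in\Omega^*,\quad y\in\{z_{\ell+1}\}\cup\{y_{k+1}:k\in K_\ell\}.
\end{equation}
Fix $\bar x\in\Omega^*$ and put $d_\ell:=\|z_\ell-\bar x\|$. We claim that there is a summable sequence $\{\pi_j\}$ such that $M_\ell\le\pi_j(1+d_\ell)$ in all late stages.

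Under (c), take $\pi_j=\Delta_j/m_j$. Under (a), choose $\hat x\in\R^n$ with $\zeta:=(f^*-f(\hat x))/2>0$. By \eqref{eq:crit}, late critical iterations have $\epsilon_k\le\zeta$. Therefore
$$\zeta\le\langle s_k,x_k-\hat x\rangle\le\eta_k\left(\sqrt\nu R+d_\ell+\|\bar x-\hat x\|\right),$$
and a multiple of $\Delta_j$ serves as $\pi_j$. Under (b), we may suppose that (a) fails. Then the algorithm would stop at any point of $\Omega^*$, so $x_k\notin\Omega^*$. Hence $\|s_k\|\ge\kappa$, and we take $\pi_j=\Delta_j/\kappa$.

By the claim and \eqref{eq:qf}, there is $c>0$ such that $1+d_{\ell+1}^2\le(1+c\pi_j)(1+d_\ell^2)$ in late stages. Also, $d_{\ell+1}\le d_\ell$ for all but two groups of each stage. Thus $\{d_\ell\}$ is bounded, and consequently $\sum_\ell E_\ell<\infty$. Let $x_*$ be a cluster point of $\{z_\ell\}$; it lies in $\Omega^*$ by Lemma~\ref{le:val}(iii). Iterating \eqref{eq:qf}, we obtain, for all $i$ and all $k>k(i)$,
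$$\max\{\|x_k-x_*\|^2,\|y_k-x_*\|^2\}\le\|z_i-x_*\|^2+\sum_{i'\ge i}E_{i'}.$$
The right-hand side tends to zero along a subsequence of indices $i$.
\end{proof}
The test problems of \cite{AFP} have $f=\|\cdot\|_1$ and $0\notin C$, so they satisfy (a). Condition (c) allows $m_j\equiv1$, and also safeguards as small as $m_j=(j+1)^2\Delta_j$.

\subsection{Convergence for almost every sequence of relaxation parameters}\label{sec:as}
We turn to interior minimizers that need not be sharp. \emph{In the rest of the paper $\mu=0$ and $m_j\equiv0$. In Sections~\ref{sec:as} and \ref{sec:div}, $\lb<\ub$ and the $\beta_k$ are independent and uniformly distributed on $[\lb,\ub]$. The trial point $y_k$ and the subgradient $s_k$ may be any admissible choices that are measurable with respect to $\F_k:=\sigma(\beta_0,\dots,\beta_{k-1})$. The tolerance is}
\begin{equation}\label{eq:tol}
\varphi_k(u,v,w)=\omega_j\min\{1,\|v-u\|^2\},
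\end{equation}
\emph{with given forcing parameters $\omega_j\in[0,\bar\gamma]$, one for each stage.}

Exact projections correspond to $\omega_j\equiv0$. Conditionally on $\F_k$, the point $v_k$ is uniformly distributed on a segment $V_k$ of length $|V_k|=(\ub-\lb)L_k$. Sums over $k$ extend over the iterations actually performed.

\begin{theorem}\label{th:as}
Let $f$ have growth $(p,q)$ at $x_*\in\operatorname{int}C$. If
$$q<1+\frac p2\qquad\text{and}\qquad\sum_j\omega_j<\infty,$$
then almost surely the algorithm stops at $x_*$ or both $\{x_k\}$ and $\{y_k\}$ converge to $x_*$.
\end{theorem}
\begin{proof}
Normalize $x_*=0$ and $f^*=0$, and consider the event that the run is infinite. All $z_\ell$ lie in the compact set $\{f\le f(y_0)\}$. By Lemma~\ref{le:main}, all $x_k$ therefore lie in a deterministic ball. The subgradient inequality gives $f(x_k)\le\|s_k\|\|x_k\|\le f(x_k+\|x_k\|s_k/\|s_k\|)$, so
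\begin{equation}\label{eq:s}
\|x_k\|^{q-1}\lesssim\|s_k\|\lesssim\|x_k\|^{p-1}.
\end{equation}

We first bound the path travelled in a stage. From $p\le q<1+p/2$ we get $q<2$, so $\|z_\ell\|^2\lesssim F_\ell$. By Lemma~\ref{le:val}(ii), the last group of stage $j$ has $F_\ell\lesssim\Delta_j$. Every group of stage $j+1$ except the last lowers $F_\ell$ by at least $\Delta_j/4$. Hence the number of groups in a stage is bounded by a constant, and Remark~\ref{rem} gives
\begin{equation}\label{eq:budget}
\sum_{k\text{ in stage }j}\min\{1,L_k\}\lesssim1.
\end{equation}

Choose $b>2/p$ with $b(q-1)<1$, which is possible because $q<1+p/2$. Let $A_k$ be the event $\|y_{k+1}\|\le\Delta_j^b$. Choose $r>0$ such that $C$ contains the ball of radius $2r$ about $0$, and let $j$ be large. On $A_k$, the ball of radius $r$ about $y_{k+1}$ lies in $C$. Taking the supremum over this ball in \eqref{eq:proj} gives $r\|v_k-y_{k+1}\|\le4\omega_j\min\{1,L_k^2\}$. Thus $\|v_k\|\lesssim\Delta_j^b+\omega_j\min\{1,L_k^2\}$ on $A_k$, and
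$$\Prob(A_k\mid\F_k)\lesssim\Delta_j^b/L_k+\omega_j\min\{1,L_k\}.$$
On $A_k$ we also have $\|x_k\|\le\Delta_j^b+2\sqrt\nu L_k$. By \eqref{eq:s},
$$\Delta_j/2<a_k=L_k\|s_k\|\lesssim\max\{L_k,\Delta_j^b\}^p.$$
Since $bp>2$, for large $j$ the event $A_k$ requires $L_k\gtrsim\Delta_j^{1/p}$, which is an $\F_k$-measurable condition. Consequently,
$$\Prob(A_k\mid\F_k)\lesssim\left(\Delta_j^{b-2/p}+\omega_j\right)\min\{1,L_k\}.$$
By \eqref{eq:budget} these conditional probabilities have a finite sum. Theorem~\ref{th:levy} shows that almost surely only finitely many $A_k$ occur.

An iterate of stage $j$ is either $y_0$ or a trial point produced in a stage $i\le j$, and no trial point is zero. Therefore $\|x_k\|\ge\Delta_j^b$ in all late stages, and \eqref{eq:s} gives $M_\ell\lesssim\Delta_j^{1-b(q-1)}\to0$. For a critical iteration, \eqref{eq:crit} and Lemma~\ref{le:main} give $\|y_{k+1}\|\lesssim\Delta_j^{1/q}+M_\ell$. For any other iteration, $\|y_{k+1}\|\le\|x_k\|$. By induction along the group,
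$$\max\{\|x_k\|,\|y_{k+1}\|\}\lesssim\|z_\ell\|+\Delta_j^{1/q}+M_\ell,\qquad k\in K_\ell.$$
Finally, $z_\ell\to0$ by Lemma~\ref{le:val}(iii).
\end{proof}

\subsection{Divergence and sharpness of the conditions}\label{sec:div}
\emph{In this section $C=\{x:\|x\|\le D\}$ with $R\le D\le\infty$, $y_0\ne0$, and
$$f(x)=\int_0^{\|x\|}g(r)\,dr,\qquad s_k=g(\|x_k\|)\frac{x_k}{\|x_k\|},$$
where $g:(0,\infty)\to(0,\infty)$ is nondecreasing and right-continuous.} All trial points will be taken on the line spanned by $y_0$, which we identify with $\R$. The only minimizer is $0$, so $z_\ell\to0$ in any infinite run.

Besides powers of the norm, we use the following functions. Put $\xi_0:=1$ and $\xi_{i+1}:=\exp(-1/\xi_i)\le\xi_i/e$. For $1\le p<q$, let $f_{p,q}$ be the function that corresponds to
\begin{equation}\label{eq:fpq}
g(x)=p\,\xi_i^{q-p}x^{p-1}\quad\text{for }\xi_{i+1}\le x<\xi_i,\qquad g(x)=px^{p-1}\quad\text{for }x\ge1.
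\end{equation}
This $g$ is nondecreasing and satisfies $px^{q-1}\le g(x)\le px^{p-1}$ on $(0,1)$. Hence $f_{p,q}$ is convex and has growth $(p,q)$ at $0$.

Fix $\chi\in(0,1]$ with $(1+\chi)^2\ub\le2$, and put
$$H:=\chi R/8,\qquad c_*:=\lb\chi/16.$$
A trial point $y\neq0$ produced in stage $j$ is called \emph{deep} if $g(|y|)\le\Delta_j/H$. The next lemma shows that deep points force long excursions. It does not use randomness.

\begin{lemma}\label{le:exc}
Suppose that $y_{k+1}=P_C(v_k)$ whenever $|v_k|\ge r_j$, where $r_j\to0$. If a run has infinitely many deep trial points, then $\limsup_k|x_k|\ge c_*R$.
\end{lemma}
\begin{proof}
Let $y$ be a deep point produced in a late stage $j$. Stage $j+1$ starts at a record point $z$ with $|z|\le|y|$, so its first iteration has $L_k=\Delta_{j+1}/g(|z|)\ge H/2$.

Consider the first iteration $k$ of this or a later group that starts at $z$ with $L_k\ge H/2$. Then $|v_k|\ge\lb H/2-|z|=c_*R-|z|$. As $j$ is large and $c_*R\le D$, the projection is exact and $|y_{k+1}|\ge c_*R-|z|>|z|$. Thus $y_{k+1}$ is not a record and fails the test of Step~3. If $\tilde t_k\le R$, then $x_{k+1}=y_{k+1}$. Otherwise $L_k>R/2$, and Step~4 starts a new group at $z$ with $L_{k+1}=L_k/2>R/4\ge H/2$. Each repetition halves $L_k$, so the first alternative occurs eventually. Since $z\to0$ as $j\to\infty$, the result follows.
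\end{proof}

To produce deep points we study the step for the function $|x|^p$ and the level $-1$. In absolute value it is
$$T_\beta(x):=\left|x-\beta\,\frac{x^p+1}{px^{p-1}}\right|=x\left|1-\frac{\beta}{\beta^*(x)}\right|,\qquad\beta^*(x):=\frac{px^p}{1+x^p},\qquad x>0.$$
Define an increasing sequence of open subsets of $(0,\infty)$ by
$$U_0:=\{x:~\lb<\beta^*(x)<\ub\},\qquad U_{i+1}:=U_i\cup\{x:~T_\beta(x)\in U_i\text{ for some }\beta\in(\lb,\ub)\}.$$

\begin{lemma}\label{le:steer}
Let $p\ge1$. If $p\ge2$ or $\ub\ge3\lb$, then $U:=\bigcup_iU_i$ equals $(0,\infty)$.
\end{lemma}
\begin{proof}
First let $p<2$ and $\ub\ge3\lb$. While $\beta^*(x)\le\lb$, the choice $\beta=0.9\ub$ multiplies $x$ by at least $1.7$. Since $\beta^*$ increases to $p>\lb$, we reach a point with $\beta^*(x)>\lb$. While $\beta^*(x)\ge\ub$, the choice $\beta=0.4\ub$ multiplies $x$ by a factor in $[0.6,\,1-0.4\ub/p]$, so $\beta^*$ eventually drops below $\ub$. We have $\beta^*(tx)\ge t^2\beta^*(x)$ for $0<t\le1$. Hence the first value below $\ub$ is at least $0.36\ub>\lb$, and we have reached $U_0$.

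Now let $p\ge2$, and suppose that some $x>0$ lies outside $U$. The set $(0,\infty)\setminus U$ is invariant under every $T_\beta$ with $\beta\in(\lb,\ub)$. Varying $\beta$ in $T_\beta(x)$, we see that this set contains a nondegenerate compact interval $J_0$. Fix $\beta\in(\lb,\ub)$. The intervals $J_i:=T_\beta^i(J_0)$ all avoid $U$.

Write $T_\beta(x)=|Ax-Bx^{1-p}|$, with $B=\beta/p$ and $A=1-B\in(0,1)$. This map decreases from $\infty$ to $0$ on an interval $(0,x^0]$ and then increases to $\infty$. Let $x^-<x^0<x^+$ be the two preimages of $x^0$. The points $x^-,x^0,x^+$ belong to $U$, so no $J_i$ contains any of them. If $J_i\subset(0,x^-)$, then $J_{i+1}\subset(x^0,\infty)$. If $J_i\subset(x^+,\infty)$, then $J_{i+1}\subset(x^0,\infty)$ and $\max J_{i+1}\le A\max J_i$. Therefore $J_i\subset[x^-,x^+]$ for infinitely many $i$. On the other hand,
$$\left|\frac{d\log T_\beta(x)}{d\log x}\right|=\frac{A+(p-1)Bx^{-p}}{|A-Bx^{-p}|}>1,\qquad x\ne x^0,$$
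and this expression is bounded away from $1$ on $[x^-,x^+]\setminus\{x^0\}$. So the length of $\log J_i$ tends to infinity, a contradiction.
\end{proof}

The following criterion is the main step of the divergence proof.

\begin{lemma}\label{le:hit}
Let $p\ge1$, with $p\ge2$ or $\ub\ge3\lb$. Let $\mathcal J$ be an infinite set of stages. For $j\in\mathcal J$, let $\kappa_j>0$ and $0<r_j<\bar r_j\le\infty$ be deterministic numbers such that $g(x)=p\kappa_jx^{p-1}$ on $[r_j,\bar r_j)$. Put
$$\rho_j:=(\Delta_j/\kappa_j)^{1/p},\qquad w_j:=r_j/\rho_j,\qquad I_j:=1+\int_{w_j}^1x^{1-p}\,dx,$$
and assume that
\begin{equation}\label{eq:hyp}
w_j\le\frac12,\qquad\rho_j\to0,\qquad\frac{\rho_j}{\bar r_j}\to0,\qquad\sum_{j\in\mathcal J}w_j<\infty,\qquad\sum_{j\in\mathcal J}\frac{w_j}{\rho_jI_j}=\infty.
\end{equation}
Suppose that $y_{k+1}$ is deep whenever $j\in\mathcal J$ and $0<|v_k|<r_j$, and that $y_{k+1}=P_C(v_k)$ in all other cases. Then almost surely the run is infinite and $\limsup_k|x_k|\ge c_*R$.
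\end{lemma}
\begin{proof}
Almost surely $v_k\ne0$ for all $k$, so the run is infinite. Let $\mathcal E$ be the event that only finitely many trial points are deep. By Lemma~\ref{le:exc}, it suffices to prove $\Prob(\mathcal E)=0$. All stages are finite, so we may omit finitely many stages from each series below.

\medskip\noindent\emph{Step 1: the path is paid for by visits near the origin.} Put $h_\ell:=\delta_\ell-F_\ell\le\delta_\ell$, so that $a_k=f(x_k)+h_\ell$. Call iteration $k$ \emph{inner} if $\chi f(x_k)<h_\ell$. We claim that
\begin{equation}\label{eq:one}
|v_k|+\chi\tilde t_k\le|x_k|+\frac{2\Delta_j}{g(|x_k|)}\,\one\{k\text{ is inner}\}.
\end{equation}
This is clear if $\tilde t_k\le|x_k|$. Otherwise the left-hand side equals $(1+\chi)\tilde t_k-|x_k|$, and we use $f(x_k)\le|x_k|g(|x_k|)$. If $k$ is not inner, then $(1+\chi)\tilde t_k\le(1+\chi)^2\ub|x_k|\le2|x_k|$. If $k$ is inner, then $(1+\chi)\tilde t_k\le2L_k\le2|x_k|+2\Delta_j/g(|x_k|)$. This proves \eqref{eq:one}.

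Call a group \emph{low} if $h_\ell\ge\chi\delta_\ell/4$. Each stage has at most two low groups, by Lemma~\ref{le:val}(i). A group containing an inner iteration is low, because then $\delta_\ell/2<a_k<(1+1/\chi)h_\ell$.

On $\mathcal E$, in all late stages, the projections are exact, $|z_\ell|\le4H$, and $\Delta_j/g(|z_\ell|)\le H$. For the last bound, note that $z_\ell$ is either one of finitely many nonzero points or a point that is not deep and was produced in a stage $i\le j$. Sum \eqref{eq:one} over the last group $K_\ell$ of such a stage. Since $|y_{k+1}|\le|v_k|$ and $\chi\sum\tilde t_k>8H$, we obtain
\begin{equation}\label{eq:pay}
\sum_{k\in K_\ell,\ k>k(\ell),\ k\text{ inner}}\frac{\Delta_j}{g(|x_k|)}\ge H.
\end{equation}
In particular, this group is low.

\medskip\noindent\emph{Step 2: rescaling.} Let $\mathcal K$ be the set of iterations in low groups of late stages $j\in\mathcal J$. The event $k\in\mathcal K$ belongs to $\F_k$. On $[r_j,\bar r_j)$ we have $f(x)=\kappa_jx^p+e_j$. Here $|e_j|\le pw_j^p\Delta_j$, because $0\le f(r_j)\le r_jg(r_j)$. For a low group, therefore,
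$$u_\ell:=\left((h_\ell+e_j)/\kappa_j\right)^{1/p}\asymp\rho_j,$$
and direct substitution gives
\begin{equation}\label{eq:scale}
|v_k|/u_\ell=T_{\beta_k}(|x_k|/u_\ell)\qquad\text{if }k\in\mathcal K\text{ and }r_j\le|x_k|<\bar r_j.
\end{equation}
Let $S\subset(0,\infty)$ be a deterministic compact set. By \eqref{eq:hyp}, $u_\ell S\subset[r_j,\min\{\bar r_j,D\})$ in late stages. Put
$$N(S):=\sum_{k\in\mathcal K}w_j\one\{|x_k|/u_\ell\in S\}.$$
Then, almost surely,
\begin{equation}\label{eq:transfer}
\sum_{k\in\mathcal K}w_j\,\Prob(|v_k|/u_\ell\in S\mid\F_k)=\infty\quad\Longrightarrow\quad N(S)=\infty.
\end{equation}
Indeed, Theorem~\ref{th:levy} gives $\sum_{k\in\mathcal K}w_j\one\{|v_k|/u_\ell\in S\}=\infty$. The last indices of the groups contribute at most $2\sum_jw_j<\infty$. For every other late index counted, $k+1$ lies in the same group and $x_{k+1}=v_k$.

\medskip\noindent\emph{Step 3: there is a compact $S$ with $N(S)=\infty$ almost surely on $\mathcal E$.} Put $Q:=(2/\chi)^{1/p}$. In late stages of $\mathcal J$ we have $f(Q\rho_j)\ge\Delta_j/\chi$, so inner iterations satisfy $|x_k|\le Q\rho_j<D$. For $k\in\mathcal K$ put
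$$X_k:=\frac{w_j}{\rho_jI_j}\,\frac{\Delta_j}{g(|v_k|)}=\frac{w_j}{pI_j}\left(\frac{|v_k|}{\rho_j}\right)^{1-p}\qquad\text{if }r_j\le|v_k|\le Q\rho_j,$$
and put $X_k:=0$ in all other cases. These variables are uniformly bounded, since $I_j\ge\int_{w_j}^{2w_j}x^{1-p}dx\gtrsim w_j^{2-p}$. On $\mathcal E$, in late stages of $\mathcal J$, every point in \eqref{eq:pay} satisfies $x_k=v_{k-1}$ and $|v_{k-1}|\ge r_j$. So \eqref{eq:pay} and \eqref{eq:hyp} give $\sum X_k=\infty$. By Theorem~\ref{th:levy}, $\sum\E[X_k\mid\F_k]=\infty$ almost surely on $\mathcal E$.

The conditional expectation vanishes unless $k\in\mathcal K$ and $V_k$ meets $[-Q\rho_j,Q\rho_j]$. In that case, integration gives
$$\E[X_k\mid\F_k]\lesssim w_j\rho_j/|V_k|.$$
In the same case, $|V_k|\ge c\rho_j$ for a constant $c\in(0,1]$. Indeed, $\ub L_k\ge Q\rho_j$ if $|x_k|\ge2Q\rho_j$, and otherwise $L_k\ge\Delta_j/(2g(2Q\rho_j))\gtrsim\rho_j$. So $V_k$ contains an interval of length $c\rho_j$ inside $[-(Q+1)\rho_j,(Q+1)\rho_j]$. At least half of this interval lies outside $(-c\rho_j/4,c\rho_j/4)$. As $u_\ell\asymp\rho_j$, there is a deterministic compact $S\subset(0,\infty)$ with
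$$\Prob(|v_k|/u_\ell\in S\mid\F_k)\ge c\rho_j/(2|V_k|).$$
Hence $\E[X_k\mid\F_k]\lesssim w_j\Prob(|v_k|/u_\ell\in S\mid\F_k)$ for $k\in\mathcal K$, and \eqref{eq:transfer} completes this step.

\medskip\noindent\emph{Step 4: from $S$ to the origin.} By Lemma~\ref{le:steer} and compactness, $S\subset U_i$ for some $i$. Suppose $i\ge1$. Each point of $S$ has a compact neighborhood that either lies in $U_{i-1}$ or is mapped into a compact subset of $U_{i-1}$ by all $T_\beta$ with $\beta$ in a nondegenerate subinterval of $(\lb,\ub)$. A finite cover gives a compact $S'\subset U_{i-1}$ and $c'>0$ such that
$$\Prob(T_{\beta_0}(x)\in S')\ge c'\qquad\text{for all }x\in S\setminus S'.$$
If $N(S)=\infty$, then the terms with $|x_k|/u_\ell\in S'$ or those with $|x_k|/u_\ell\in S\setminus S'$ have an infinite sum. In both cases $N(S')=\infty$ almost surely, in the second by \eqref{eq:scale} and \eqref{eq:transfer}. After $i$ repetitions we may assume $S\subset U_0$.

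Now $\beta^*(S)$ is a compact subset of $(\lb,\ub)$. If $k\in\mathcal K$ is late and $|x_k|/u_\ell\in S$, then \eqref{eq:scale} gives $|v_k|\lesssim\rho_j\,|\beta_k-\beta^*(|x_k|/u_\ell)|$. Hence $\Prob(0<|v_k|<r_j\mid\F_k)\gtrsim w_j$. Since $N(S)=\infty$, Theorem~\ref{th:levy} yields infinitely many deep points, almost surely on $\mathcal E$. Therefore $\Prob(\mathcal E)=0$.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{th:div}
In each of the following cases, for every $y_0\in C\setminus\{0\}$ and every $\delta_0>0$, almost surely the run is infinite and
$$c_*R\le\limsup_k\|x_k\|\le\sqrt\nu R.$$
\begin{enumerate}
\item[(a)] $f=\|\cdot\|^p$ with $p\ge2$, and the projections are exact.
\item[(b)] $f=f_{p,q}$ with $1\le p<2$ and $q>1+p/2$, $\ub\ge3\lb$, and the projections are exact.
\item[(c)] $f=\|\cdot\|^p$ with $1<p<2$, $\ub\ge3\lb$, $D<\infty$, $\sum_j\omega_j=\infty$, and the feasible inexact projections with tolerance \eqref{eq:tol} are suitably chosen.
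\end{enumerate}
\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{le:main} and $z_\ell\to0$. For the lower bound we verify the hypotheses of Lemma~\ref{le:hit}.

(a) Let $\mathcal J$ consist of all large $j$, with $\kappa_j=1$, $\bar r_j=\infty$ and $r_j=(\Delta_j/(pH))^{1/(p-1)}$. Nonzero points of modulus below $r_j$ are deep. The sequence $\rho_j$ decreases geometrically, and $\rho_j\asymp w_j^{p-1}$. So $w_j/(\rho_jI_j)\asymp w_j^{2-p}/I_j$. This is of order $1$ if $p>2$ and of order $1/j$ if $p=2$. In both cases \eqref{eq:hyp} holds.

(b) For each large $i$, put in $\mathcal J$ the stage $j$ with $\Delta_j\le\xi_i^{q-p}\xi_{i+1}^{p/2}<2\Delta_j$; these stages are distinct. Take $\kappa_j=\xi_i^{q-p}$, $r_j=\xi_{i+1}$ and $\bar r_j=\xi_i$. Then $\rho_j\asymp w_j\asymp\xi_{i+1}^{1/2}$ and $I_j\asymp1$. Since $\xi_i=1/\log(1/\xi_{i+1})$, condition \eqref{eq:hyp} holds. For $0<y<r_j$ we have $g(y)\le p\xi_{i+1}^{q-1}=o(\Delta_j)$, because $q-1>p/2$. Such points are therefore deep.

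(c) Let $\mathcal J$ consist of all large $j$ with $\omega_j>0$. Take $\kappa_j=1$, $\bar r_j=\infty$ and $r_j=\omega_j\lb^2\rho_j^2/(256D)$. We may assume $r_j\le\rho_j\le\min\{1,D\}$. Here $w_j\asymp\omega_j\rho_j$ and $w_j/(\rho_jI_j)\asymp\omega_j$, so \eqref{eq:hyp} holds. If $j\in\mathcal J$ and $0<|v_k|<r_j$, choose the deep point
$$y_{k+1}:=\min\left\{r_j,\ (\Delta_j/(pH))^{1/(p-1)}\right\}.$$
Otherwise project exactly.

It remains to check that the deep point is admissible. If $|x_k|\ge2\rho_j$, then $\tilde t_k\ge|x_k|-|v_k|\ge\rho_j$. If $|x_k|<2\rho_j$, then $\tilde t_k\ge\lb\Delta_j/(2g(2\rho_j))\ge\lb\rho_j/8$. Hence, for every $z$ in the ball $C\subset\R^n$,
$$\langle v_k-y_{k+1},z-y_{k+1}\rangle\le4Dr_j=\omega_j(\lb\rho_j/8)^2\le\omega_j\min\{1,\tilde t_k^{\,2}\},$$
as \eqref{eq:proj} requires.
\end{proof}

Theorems~\ref{th:sure}(b), \ref{th:as} and \ref{th:div} give a complete classification for powers of the norm.

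\begin{corollary}
Let $f=\|\cdot\|^q$ with $q\ge1$, and let $D<\infty$ and $\ub\ge3\lb$. Almost sure convergence (or termination) holds for every admissible choice of feasible inexact projections with tolerance \eqref{eq:tol} if and only if
$$q=1,\qquad\text{or}\qquad1<q<2\ \text{ and }\ \sum_j\omega_j<\infty.$$
\end{corollary}
The tolerance $\gamma\|v-u\|^2$ dominates \eqref{eq:tol} with $\omega_j\equiv\gamma$. So the divergence in Theorem~\ref{th:div}(c) is possible for every constant forcing parameter $\gamma>0$. Under the other two stepsize rules of \cite{AFP}, a constant forcing parameter never destroys convergence.

\section{Examples with constant relaxation}\label{sec:ex}
Randomness is not needed for divergence. In this section $C=\R$ and $\nu=1$, and $\{\beta_k\}$ is deterministic and may be constant. The first example is Lipschitz continuous. Its subgradients are chosen as in Section~\ref{sec:div}.

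\begin{proposition}
Let $f=f_{1,q}$ with $q>2$. For all $y_0\ne0$, $\delta_0>0$, $R>0$ and $\{\beta_k\}\subset[\lb,\ub]$, the algorithm either stops or satisfies $\limsup_k|x_k|\ge c_*R$. For given $y_0\neq0$, $\delta_0$ and $R$, and $\beta_k\equiv\beta$, it stops for at most countably many $\beta\in(0,2)$.
\end{proposition}
\begin{proof}
Consider an infinite run. For large $i$, let $j$ satisfy $\Delta_j\le\xi_i^{q-1}\xi_{i+1}<2\Delta_j$. Suppose that no trial point produced up to the end of stage $j$ lies in $(-\xi_{i+1},\xi_{i+1})$. Let $K_\ell$ be the last group of stage $j$, and suppose by symmetry that $z_\ell>0$. If $k\in K_\ell$ and $\xi_{i+1}\le x_k\le z_\ell$, then $a_k\le\Delta_j$ and $\tilde t_k<2\Delta_j/\xi_i^{q-1}\le2\xi_{i+1}$. Such a step cannot cross the excluded interval, so $\xi_{i+1}\le y_{k+1}<x_k$. By induction, $\sum_{k\in K_\ell}\tilde t_k\le z_\ell\le R$, which contradicts Remark~\ref{rem}.

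Thus some trial point $y$ produced in stage $j$ or earlier has $0<|y|<\xi_{i+1}$. Since $q>2$, we have $g(|y|)\le\xi_{i+1}^{q-1}=o(\Delta_j)$, so $y$ is deep. Letting $i\to\infty$ gives infinitely many deep points, and Lemma~\ref{le:exc} applies.

For the last statement, fix $k$, the outcomes of all earlier comparisons, and the linear piece of $f$ used at each earlier trial point. There are countably many such choices. For each of them, $y_k$ is given by a polynomial in $\beta$ whose value at $\beta=0$ is $y_0\ne0$. This polynomial has finitely many roots.
\end{proof}

When the solution is unique, the record points converge by Lemma~\ref{le:val}(iii). In general they need not, even for a smooth function with quadratic growth.

\begin{proposition}
Let $f(x)=\frac12\operatorname{dist}(x,[-1,1])^2$, $\beta_k\equiv1$ and $\delta_0=R=1$. There is $y_0$ such that every iterate is a record point, $x_{2k}\to1$ and $x_{2k+1}\to-1$.
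\end{proposition}
\begin{proof}
The map $\{e_k\}\mapsto\{2^{-k}/(2+e_k+e_{k+1})\}$ sends $\prod_{k\ge0}[0,2^{-k-1}]$ into itself. It is a contraction with constant $1/2$ in the supremum norm. Its fixed point satisfies $2^{-k}/3\le e_k\le2^{-k}/2$ and hence decreases strictly to zero.

Take $y_0=1+e_0$. Suppose that a group with margin $2^{-k}$ starts at $x_k=(-1)^k(1+e_k)$. Then $\tilde t_k=2^{-k}/e_k=2+e_k+e_{k+1}$, so $y_{k+1}=(-1)^{k+1}(1+e_{k+1})$ is a new record. It fails the test of Step~3, because $f(x_k)<2^{-k-1}$. Since $\tilde t_k>R$, Step~4 starts a group at $y_{k+1}$ with margin $2^{-k-1}$. The result follows by induction.
\end{proof}

\section{Conclusions}\label{sec:con}
Convergence of the iterates under the dynamic stepsize is a real restriction. It is automatic when the constraint is active or the minima are sharp. At a nonsharp interior minimizer it depends on the growth of the objective and on the accuracy of the projections. Replacing $\|s_k\|$ by $\max\{m_j,\|s_k\|\}$, with $\sum_j\Delta_j/m_j<\infty$, removes both dependences and all the divergent behavior shown above.

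Three cases remain open. We have not decided the boundary $q=1+p/2$ for $p<2$. For $p<2$ our sharpness results use $\ub\ge3\lb$, and a narrower interval may have a larger critical exponent. Finally, Theorem~\ref{th:div}(a) allows an arbitrarily short interval $[\lb,\ub]$, but we have not proved that the iterates for $\|\cdot\|^2$ diverge from almost every starting point when $\beta_k$ is exactly constant.

\begin{thebibliography}{99}
\bibitem{Freedman} D. Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Ann. Probab.}, 1:910--925, 1973.
\end{thebibliography}

\end{document}
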